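# Moment Matching Against All Log-Concave Distributions Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that it is NP-hard to decide whether a low-degree moment tensor is close to that of *some* strongly log-concave distribution. Gollakota, Klivans, Stavropoulos and Vasilyan raised this problem as a possible route to universal testable learning. Hardness holds at every constant degree $k\ge7$, with an entrywise gap that does not depend on the dimension. In the positive case, the moments belong to an isotropic, $\Omega(1)$-strongly log-concave distribution. In the negative case, every log-concave distribution misses linearly many entries by a constant. In both cases they are the moments of an efficiently samplable distribution. The reduction stores a Label Cover assignment in the tails of a distribution. It then uses the sharp skewness inequality for log-concave variables to check that assignment through moments that do not reveal it.

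## 1 Introduction

A tester-learner, in the sense of Rubinfeld and Vasilyan [RV23], may reject its data but must return a near-optimal hypothesis whenever it accepts. It must also accept when the marginal is a prescribed target $D^*$. The most general design method is *moment matching* [GKK23, GKSV23a], which compares the empirical low-degree moments with those of $D^*$.

Gollakota, Klivans, Stavropoulos and Vasilyan [GKSV23b] introduced *universal* tester-learners, which must accept a whole family of marginals. Their algorithm for halfspaces achieves error $O(\mathsf{opt})+\epsilon$ and accepts all isotropic strongly log-concave marginals. It certifies only the few inequalities that its analysis needs, chiefly a sum-of-squares (SOS) bound on fourth moments.

Their Footnote 1 asks about a much stronger certificate: can one test whether the moments match *any* member of a family, such as the strongly log-concave distributions? Such a test would let analyses based on moment matching carry over to the universal setting. We formalize the question as follows.

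**Definition 1.1 (Universal Moment Tester).** Let $\mathcal D$ be a family of distributions, $k\in\mathbb N$ and $0<\delta<\Delta$. A $(k,\delta,\Delta)$ universal moment tester for $\mathcal D$ receives rational numbers $M_\alpha$, indexed by $\alpha\in\mathbb N^d$ with $|\alpha|\le k$, and behaves as follows.

(a) (Completeness.) It accepts if some $D\in\mathcal D$ has $|\mathbb E_D[x^\alpha]-M_\alpha|\le\delta$ for all $\alpha$.

(b) (Soundness.) It rejects if every $D\in\mathcal D$ has $|\mathbb E_D[x^\alpha]-M_\alpha|>\Delta$ for some $\alpha$.

Our main result is that no efficient tester of this kind exists unless $\mathsf P=\mathsf{NP}$.

**Theorem 1.2 (Hardness of Universal Moment Testing; see Theorem 4.1).** For every $k\ge7$ there are constants $\beta,\Delta>0$ with the following property. Let $\mathcal D$ be any family of log-concave distributions that contains all isotropic $\beta$-strongly log-concave distributions. Then $(k,\delta,\Delta)$ universal moment testing for $\mathcal D$ is NP-hard for every fixed $\delta\in(0,\Delta)$.

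In particular, $\mathcal D$ may be the family of all strongly log-concave distributions, or of all log-concave distributions. Access to a distribution with the given moments does not help.

**Theorem 1.3 (Hardness with Samples; see Theorem 4.1).** Fix $k,\beta,\Delta$ as above. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no polynomial-time algorithm with sample access to an isotropic distribution $P$ distinguishes the following cases.

(a) The moments of $P$ up to degree $k$ equal those of an isotropic $\beta$-strongly log-concave distribution.

(b) Every log-concave distribution differs from $P$ by more than $\Delta$ in some moment of degree at most $7$.

So the testers of [GKSV23b] cannot be upgraded to decide moment matching. If $\mathsf P\ne\mathsf{NP}$, every efficient test on approximate moments that accepts the strongly log-concave family also accepts tensors far from all log-concave ones.

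These theorems concern the moment test, and do not exclude universal tester-learners built in other ways. Nor do they cover a tester that inspects raw samples and need only accept when $P$ itself is log-concave. The constants $\beta$ and $\Delta$ are very small. Degree $2$ is easy, since a Gaussian matches any mean and covariance, and degrees $3$ through $6$ remain open.

**Technical Overview.** A natural attempt is to hide a direction with an excessive moment, since finding one is hard in general [BBH+12]. This fails because moment bounds for strongly log-concave distributions have efficient certificates [KS17]. We instead reduce from Label Cover, using three gadgets.

The first gadget stores a label. A log-concave distribution on $\mathbb R^a$ with second moment $O(a)$ can have nearly exponential tails along $\mathrm{poly}(a)$ prescribed directions in $\{\pm1\}^a$. However, no such distribution has heavy tails along more than $2^{o(a)}$ of them. Its heavy directions therefore form a short list of labels.

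The second gadget lets moments force tail events. A log-concave variable has skewness at most $2$, with equality for the exponential distribution. We linearize this inequality and sum it over many nearly exponential coordinates $t_j$. This gives a cubic $u(t)$ for which $\mathbb E[u(t)\mathbf 1\{x\in Q\}]\ge-o(1)$ for every convex set $Q$, under every log-concave law of $(x,t)$ with suitably bounded moments. If the moments say that $\mathbb E[u(t)F(x)]$ is positive for a quartic $F$, then $x$ must put mass on $\{F>0\}$. We choose this set to lie in the tails, near encodings of the label pairs that satisfy an edge.

The third gadget addresses the fact that the reduction must output *every* moment without knowing a solution. We secret-share the labels, so that all satisfying pairs produce identical moments up to degree $k$.

**Related Work.** Multivariate moment problems without shape constraints are known to be NP-hard; see, e.g., [BP05]. In our instances a representing distribution always exists, and only log-concavity is in question. Deciding convexity of a given quartic is also NP-hard [AOPT13], whereas our problem quantifies over all convex potentials.

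SOS certificates for moment bounds are known for Poincaré [KS17], subgaussian [DHPT25] and log-concave [Sto26] distributions. They provide necessary conditions for a match. The lower bounds for testable learning in [GKSV25, DIKL26] concern label noise under a fixed Gaussian target. We know of no earlier hardness result for the log-concave moment problem.

Making the local views of a witness simulatable is an idea from zero knowledge and private circuits [ISW03]. Broadbent and Grilo [BG22] used it to prove hardness of a quantum marginal problem, and Lemma 3.5 is an elementary construction of this type. The rounding step in Lemma 3.2 is a form of Maurey's empirical method [Pis81].

## 2 Preliminaries

**Notation and Terminology.** We write $B(x,\rho)$ for a Euclidean ball and $x\odot y$ for the coordinatewise product. A distribution is *isotropic* if it has mean zero and identity covariance. A distribution on $\{\pm1\}^m$ is *$K$-wise uniform* if every set of at most $K$ coordinates is uniform. Constants hidden in $O(\cdot)$ in Section 3 are absolute.

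**Definitions and Standard Results.** A distribution is *log-concave* if it has a density $e^{-V}$ on the affine hull of its support, where $V$ is convex and may take the value $+\infty$. A density $e^{-V}$ on $\mathbb R^d$ is *$\beta$-strongly log-concave* if $V(x)-\beta\|x\|^2/2$ is convex.

**Proposition 2.1 ([Pré73, Bor74]).** Let $\mu$ be log-concave.

(i) Affine images of $\mu$, and $\mu$ conditioned on a convex set of positive measure, are log-concave.

(ii) For convex $A,A'$ and $\tau\in(0,1)$, we have $\mu((1-\tau)A+\tau A')\ge\mu(A)^{1-\tau}\mu(A')^\tau$.

(iii) For $j\ge 2$, we have $\mathbb E_\mu\|x\|^j\le C_j(\mathbb E_\mu\|x\|^2)^{j/2}$, where $C_j$ depends only on $j$.

**Proposition 2.2 (Skewness Inequality [BE15]).** A centered log-concave real random variable $Y$ satisfies $\mathbb E Y^3\le2(\mathbb EY^2)^{3/2}$.

A *Label Cover instance with parameter $r$* is a simple bipartite graph of maximum degree at most $5^r$, with no isolated vertices. Each edge $e$ carries a nonempty relation $\Pi_e\subseteq[8^r]^2$. The *value* is the largest fraction of these relations satisfied by a labeling of the vertices.

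**Proposition 2.3 ([ALM+98, Raz98]; bounded degree as in [Fei98]).** There is an absolute constant $\kappa>0$ such that, for every fixed $r$, it is NP-hard to distinguish instances of value $1$ from instances of value at most $2^{-\kappa r}$.

## 3 Log-Concave Gadgets

This section develops the three components of the reduction. In Section 4, each will have constant dimension.

### 3.1 Storing a Label in the Tails

Call $s\in\{\pm1\}^a$ *heavy* for a distribution $\mu$ on $\mathbb R^a$ if
$$\mu\big(B(\rho s,2\sqrt a)\big)\ge\exp(-a^{2/3}\rho)\quad\text{for some }\rho\ge a.$$

**Lemma 3.1 (Few Heavy Directions).** Let $a\ge4$. If $\mu$ is log-concave and $\mathbb E_\mu\|x\|^2\le2a$, then the number of heavy vectors is at most
$$\ell(a):=2\exp(a^{5/6})(a+1)^{4a^{2/3}}=2^{o(a)}.$$

*Proof.* Markov's inequality gives $\mu(B(0,2\sqrt a))\ge1/2$. For heavy $s$, Proposition 2.1(ii) with $\tau=a^{1/6}/\rho$ yields
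$$\mu\big(B(a^{1/6}s,2\sqrt a)\big)\ge\tfrac12\exp(-a^{5/6}).$$
The balls for $s$ and $s'$ intersect only if $s$ and $s'$ have Hamming distance at most $4a^{2/3}$. Each point thus lies in at most $(a+1)^{4a^{2/3}}$ balls. Summing their measures proves the bound. ∎

Conversely, a small set of directions can be given much heavier tails.

**Lemma 3.2 (Prescribed Heavy Directions).** Let $a\ge4$ and $R\ge1$. Let $\Gamma$ be a subgroup of $(\{\pm1\}^a,\odot)$, and put $L=\frac12+\ln(10|\Gamma|)$. There is a density $f$ on $\mathbb R^a$ with the following properties.

(a) It is $R^{-2}$-strongly log-concave, $\mathbb E_f\|x\|^2\le3a/2$, and $f(s\odot x)=f(x)$ for all $s\in\Gamma$.

(b) If $0\le\rho\le2R$ and $\|x-\rho\mathbf 1\|\le1$, then $f(x)\ge c_a\exp(-L\sqrt a\,\rho)$, where $c_a>0$ depends only on $a$.

*Proof.* Let $U$ be the matrix with columns $s/\sqrt a$ for $s\in\Gamma$. Define
$$V(x)=\min_{y\in\mathbb R_{\ge0}^\Gamma}\Big\{\tfrac12\|x-Uy\|^2+L\|y\|_1\Big\},\qquad f(x)\propto e^{-V(x)-\|x\|^2/(2R^2)}.$$
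The function $V$ is convex, $\Gamma$-invariant and at most $\|x\|^2/2$.

Round each coordinate of a minimizer $y$ independently to an adjacent integer, preserving its mean. The result $y'$ has $\mathrm{Var}(y'_s)\le y_s$, so
$$\mathbb E\Big[\tfrac12\|x-Uy'\|^2+(L-\tfrac12)\|y'\|_1\Big]\le V(x).$$
Some integer vector therefore satisfies this inequality. With $\omega=1/(10|\Gamma|)$, we obtain
$$e^{-\|x\|^2/2}\le e^{-V(x)}\le\sum_{y'\in\mathbb N^\Gamma}\omega^{\|y'\|_1}e^{-\|x-Uy'\|^2/2}.\tag{3.1}$$

The weights in (3.1) sum to $(1-\omega)^{-|\Gamma|}\le10/9$. After normalization they describe independent geometric coordinates, for which
$$\mathbb E\|Uy'\|^2\le\mathbb E\|y'\|_1^2\le\tfrac18+\tfrac1{81}\le1.$$
The density proportional to $e^{-V}$ thus has second moment at most $\frac{10}9(a+1)\le3a/2$. Reweighting by a decreasing function of $\|x\|$ cannot increase this moment. This proves (a).

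For (b), put weight $\rho\sqrt a$ on the column indexed by $\mathbf 1$ to get $V(x)\le\frac12+L\sqrt a\,\rho$. The quantity $\|x\|^2/R^2$ is bounded in terms of $a$, and by (3.1) so is the normalizing constant. ∎

### 3.2 A One-Sided Probe

Let $\mathcal E$ be the law of $n$ independent standard exponential variables. For $t\in\mathbb R^n$, define
$$u(t)=\frac1{\sqrt n}\sum_{j=1}^n\varphi(t_j),\qquad\varphi(y)=-y^3+6y^2-6y.$$
For a standard exponential $Y$, direct integration gives
$$\mathbb E\varphi(Y)=\mathbb E[Y\varphi(Y)]=0,\qquad\mathbb E[e^{-Y}\varphi(Y)]=-\tfrac38,\qquad\mathbb E\varphi(Y)^2=72.\tag{3.2}$$

**Lemma 3.3 (One-Sidedness).** Let $(x,t)\in\mathbb R^N\times\mathbb R^n$ be log-concave, and let $b\ge1$. Suppose that $\mathbb Eu(t)^2\le b$. Suppose also that the vectors $(t_j-1)_j$ and $((t_j-1)^2-1)_j$ have second moment matrices of operator norm at most $b$. Then every convex Borel set $Q\subseteq\mathbb R^N$ satisfies
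$$\mathbb E[u(t)\mathbf 1\{x\in Q\}]\ge-3b\,n^{-1/4}.$$

*Proof.* We may assume that $\pi=\mathbb P[x\in Q]>0$. Write $z_j=t_j-1$, and let
$$m_j=\mathbb E[z_j\mid x\in Q],\qquad v_j=\mathbb E[z_j^2-1\mid x\in Q].$$
The conditional law of $z_j$ is log-concave, with variance at most $1+v_j$. Proposition 2.2 and the inequality $2y^{3/2}\le y+y^2$ give
$$\mathbb E[z_j^3\mid x\in Q]-3m_j(1+v_j)+2m_j^3\le2+3v_j+v_j^2.$$
Since $\varphi(t_j)=-z_j^3+3z_j^2+3z_j-1$, the first-order terms cancel:
$$\mathbb E[\varphi(t_j)\mid x\in Q]\ge-v_j^2-3m_jv_j+2m_j^3.$$

Cauchy–Schwarz, applied in each unit direction, gives $\|m\|^2,\|v\|^2\le b/\pi$. Summing over $j$, we find
$$\mathbb E[u\mathbf 1\{x\in Q\}]\ge-6b^{3/2}/\sqrt{\pi n}.$$
The same expectation is at least $-\sqrt{b\pi}$, again by Cauchy–Schwarz. The smaller of the two magnitudes is at most their geometric mean, which is $\sqrt6\,b\,n^{-1/4}$. ∎

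Next we show how to raise the conditional mean of $u$ at chosen values of $x$ while using very little of the curvature in $x$.

**Lemma 3.4 (Probe Distribution).** For all sufficiently small $\eta>0$ and all $n\ge n_0$, where $n_0$ is absolute, there are a density $g$ on $\mathbb R^n$ with convex support and a function $h$ with the following properties.

(a) On the support, $|\eta h|\le1/2$, and $g$ is at most $4/3$ times the density of $\mathcal E$. Moreover, $\mathbb E_gh=0$ and $\mathbb E_g[h(t)\,t]=0$.

(b) $|\mathbb E_gu|=O(\eta^{3/2})$ and $\mathbb E_g[uh]\le-1/3$.

(c) Let $c:\mathbb R^N\to[0,1]$ be smooth, with $\|\nabla c\|^2\le H$ and $\|\nabla^2c\|_{\mathrm{op}}\le H$. For $t$ in the interior of the support, the second derivative of $-\ln[g(t)(1-\eta c(x)h(t))]$ in direction $(\xi,\tau)$ is at least
$$\frac{\eta^{3/2}}n\|\tau\|^2-O(H\sqrt\eta)\|\xi\|^2.$$

*Proof.* Define
$$S=\frac1{\sqrt n}\sum_j\Big(e^{-t_j}-\frac12\Big),\qquad J=\frac1{\sqrt n}\sum_j(t_j-1).$$
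The function $S$ is convex and $J$ is affine. Let $g$ be proportional to the density of $\mathcal E$ multiplied by
$$\tilde g=\exp\!\Big(-\eta^{3/2}\big(e^{2S}+J^2+\|t\|^2/n\big)\Big)\,\mathbf 1\{e^S\le\eta^{-1/2},\ |J|\le\eta^{-1/2}\}.$$
Its support is convex, and
$$0\le1-\tilde g\le\eta^{3/2}\big(e^{2S}+J^2+\|t\|^2/n+e^{3S}+|J|^3\big).$$
Under $\mathcal E$, every fixed moment of $u$, $J$, $e^S$ and $\|t\|^2/n$ is bounded uniformly in $n$. For $e^S$ this follows from Hoeffding's lemma. Consequently $\mathbb E_{\mathcal E}\tilde g=1-O(\eta^{3/2})$, and every $\psi\in L^2(\mathcal E)$ satisfies
$$|\mathbb E_g\psi-\mathbb E_{\mathcal E}\psi|\le O(\eta^{3/2})\|\psi\|_{L^2(\mathcal E)}.\tag{3.3}$$

For part (a), set $h=e^S-b_0-b_1J$, with $b_0,b_1$ chosen so that $\mathbb E_gh=\mathbb E_g[hJ]=0$. By (3.3), the Gram matrix of $(1,J)$ under $g$ is $I+O(\eta^{3/2})$. Hence $b_0,b_1=O(1)$, and $|h|=O(\eta^{-1/2})$ on the support. Permutation symmetry gives $\mathbb E_g[ht_j]=0$ for every $j$. The bound on $g$ follows from $\tilde g\le1$.

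For part (b), (3.2) gives $\mathbb E_{\mathcal E}u=\mathbb E_{\mathcal E}[uJ]=0$. By (3.3), we get $\mathbb E_gu=O(\eta^{3/2})$ and $\mathbb E_g[uh]=\mathbb E_{\mathcal E}[ue^S]+O(\eta^{3/2})$. Writing $Y'=e^{-Y}-\frac12$, we have
$$\mathbb E_{\mathcal E}[ue^S]=\sqrt n\;\mathbb E\big[\varphi(Y)e^{Y'/\sqrt n}\big]\big(\mathbb Ee^{Y'/\sqrt n}\big)^{n-1}\longrightarrow-\tfrac38e^{1/24}<-\tfrac13.$$

For part (c), put $\zeta=\langle\nabla h,\tau\rangle$. The second derivative of $e^{2S}+J^2$ in direction $\tau$ is at least
$$4\langle\nabla e^S,\tau\rangle^2+2\langle\nabla J,\tau\rangle^2\ge c_0\zeta^2$$
for an absolute $c_0>0$. The second derivative of $-\ln g$ is therefore at least $\eta^{3/2}(c_0\zeta^2+2\|\tau\|^2/n)$.

Because $h$ is convex and $c\ge0$, the second derivative of $\eta ch$ is at least
$$-O(H\sqrt\eta)\|\xi\|^2-2\eta\sqrt H\|\xi\||\zeta|.$$
On $[-\frac12,\frac12]$, the function $-\ln(1-y)$ is convex with derivative in $(0,2]$. Composing with it at most doubles this negative bound. Finally,
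$$4\eta\sqrt H\|\xi\||\zeta|\le c_0\eta^{3/2}\zeta^2+(4/c_0)H\sqrt\eta\,\|\xi\|^2.$$
Adding the two second derivatives proves (c). ∎

### 3.3 Checking a Relation Without Revealing a Witness

The last gadget expresses an arbitrary relation by quadratic equations. Their degree stays equal to two however many moments must be hidden. The proof is in Appendix A.

**Lemma 3.5 (Hiding).** Let $K=2k^2$, and let $\Omega\subseteq\{\pm1\}^m$ be nonempty. For some $N\ge m$ there is a finite list of real polynomials of degree at most two on $\mathbb R^N$, including every $z_i^2-1$, whose common zero set $Z$ has the following properties.

(a) The first $m$ coordinates of every point of $Z$ lie in $\Omega$.

(b) Every $K$-wise uniform distribution supported on $\Omega$ extends to a distribution $\nu$ on $Z$, in such a way that the moments $\mathbb E_\nu z^\alpha$ with $|\alpha|\le k$ do not depend on the distribution being extended.

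## 4 Hardness of Universal Moment Testing

We now combine the gadgets.

**Theorem 4.1.** For every $k\ge7$ there are constants $r,\beta,\Delta>0$ with the following property. Each Label Cover instance $G$ with parameter $r$ and edge set $E$ determines an isotropic distribution $P_G$ on $\mathbb R^d$, with $d=\Theta_k(|E|)$, such that:

(a) If $G$ has value $1$, then the moments of $P_G$ up to degree $k$ equal those of an isotropic $\beta$-strongly log-concave distribution.

(b) If $G$ has value at most $2^{-\kappa r}$, then every log-concave distribution differs from $P_G$ by more than $2\Delta$ in $\Omega_k(d)$ moments of degree at most $7$.

(c) The moments of $P_G$ up to degree $k$ can be computed to any fixed accuracy in deterministic polynomial time. Also, $P_G$ can be sampled to total variation error $\epsilon$ in time $\mathrm{poly}(d,1/\epsilon)$.

Theorems 1.2 and 1.3 follow from Proposition 2.3. For the first, output the moments to accuracy $\delta$. For the second, run the algorithm on samples generated with sufficiently small inverse-polynomial error.

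*Proof.* **Parameters.** Set $K=2k^2$ and $a=4r$. Greedily choose $a$ vectors in a binary vector space of size at most $a^K$ so that any $K$ of them are linearly independent. Evaluating all characters at these vectors gives a subgroup $\Gamma\subseteq\{\pm1\}^a$ with $|\Gamma|\le a^K$. The uniform distribution on each coset of $\Gamma$ is $K$-wise uniform.

Let $L$ be as in Lemma 3.2, so that $L=O(K\log a)$. Fix $r$ large enough that
$$2^a/|\Gamma|\ge8^r,\qquad33L\le a^{1/6},\qquad\ell(a)^2<2^{\kappa r-1}.\tag{4.1}$$
Assign distinct cosets $\Gamma_\sigma=s_\sigma\odot\Gamma$ to the labels $\sigma\in[8^r]$. From now on, $C$ denotes a constant depending only on $k$ and $r$, whose value may change between uses.

Next choose $R$ sufficiently large, and put
$$p=\exp(-3L\sqrt a\,R),\qquad\eta=p^4.$$
Then choose $n$ sufficiently large, and finally choose $\Delta_0>0$ sufficiently small. None of these choices depends on $G$. Take $f$ from Lemma 3.2 and $g,h$ from Lemma 3.4.

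**Construction.** Properly color the edges with colors $j(e)\in[2\cdot5^r]$, and set $R_e=R+j(e)$. Define the shell
$$\mathcal S_e=\{x\in\mathbb R^a:\big||x_1|-R_e\big|<1/2\}.$$
Shells are invariant under sign changes, and edges with a common vertex have disjoint shells.

For each edge $e$, apply Lemma 3.5 to
$$\Omega_e=\bigcup_{(\sigma,\sigma')\in\Pi_e}\Gamma_\sigma\times\Gamma_{\sigma'}.$$
This gives $Z_e\subseteq\{\pm1\}^{N_e}$ with $N_e\le C$. Let $\Lambda_e$ be the diagonal matrix that multiplies the first $2a$ coordinates by $R_e$ and fixes the rest.

A *local labeling* specifies a label $\sigma_v$ for each vertex, and separately a pair $(\sigma_{e,v},\sigma_{e,v'})\in\Pi_e$ for each edge $e=vv'$. It is *consistent* if $\sigma_{e,v}=\sigma_v$ whenever $v\in e$. A local labeling always exists, and a consistent one exists when $G$ has value $1$. Each local labeling defines a distribution as follows.

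1. For each vertex $v$, independently draw $X_v\in\mathbb R^a$. Its density is $f(s_{\sigma_{e,v}}\odot x)$ on $\mathcal S_e$, for each edge $e\ni v$, and is $f(s_{\sigma_v}\odot x)$ elsewhere.

2. For each edge $e=vv'$, draw an independent standard Gaussian $w_e\in\mathbb R^{N_e-2a}$. Write $x_e=(X_v,X_{v'},w_e)$.

3. Let $\nu_e$ be the extension, given by Lemma 3.5, of the uniform distribution on $\Gamma_{\sigma_{e,v}}\times\Gamma_{\sigma_{e,v'}}$. Fix a smooth radial function $\chi:\mathbb R^{N_e}\to[0,1]$ that equals $1$ on $B(0,1/2)$ and vanishes outside $B(0,1)$. Set
$$c_e(x)=\mathbb E_{z\sim\nu_e}\,\chi\big(R^2(x-\Lambda_ez)\big).$$

4. Conditionally on all the $X_v$ and $w_e$, draw independent vectors $t_e\in\mathbb R^n$ with densities
$$g(t)\big(1-\eta\,c_e(x_e)h(t)\big).$$

Step 1 defines a probability density because the shells are invariant under sign changes. Step 4 does so by Lemma 3.4(a). Let $P$ be the joint law of all the $X_v,w_e,t_e$, for an arbitrary local labeling chosen in polynomial time.

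**The Moments Are Independent of the Labeling.** First consider a monomial in $X_v$ of degree at most $k$. If some exponent is odd, then averaging over $\Gamma$ shows that its expectation is zero. If all exponents are even, then the sign changes in Step 1 do not affect it. In both cases its expectation equals the one under $f$.

Next consider $\mathbb E[c_e(x_e)x_e^\alpha]$. On the support of the bump centered at $\Lambda_ez$, both vertex blocks lie in $\mathcal S_e$. Substitute $x=z\odot y$, and use the $\Gamma$-invariance of $f$. Writing $y=(y',y'',y''')$, and $\gamma$ for the Gaussian density, we get
$$\mathbb E[c_e(x_e)x_e^\alpha]=\mathbb E_{\nu_e}[z^\alpha]\int y^\alpha\,\chi\big(R^2(y-\Lambda_e\mathbf 1)\big)f(y')f(y'')\gamma(y''')\,dy.\tag{4.2}$$
For $|\alpha|\le k$, this is independent of the labeling by Lemma 3.5(b). Taking $\alpha=0$ and using Lemma 3.2(b) also gives
$$\mathbb Ec_e\ge C^{-1}R^{-2N_e}\exp(-2L\sqrt a\,R_e)\ge p.\tag{4.3}$$

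For a general monomial of degree at most $k$, integrate out the $t_e$. Each edge whose probe occurs in the monomial contributes an affine function of $c_e(x_e)$, with coefficients independent of the labeling. Expand the product of these functions. Any term containing two adjacent edges vanishes, because their shells are disjoint. Every other term factors into expressions of the form (4.2), moments of individual $X_v$, and Gaussian moments.

Thus all local labelings give the same moments up to degree $k$.

**Completeness.** Suppose that $G$ has value $1$, and use a consistent local labeling. Each $X_v$ now has the $R^{-2}$-strongly log-concave density $f(s_{\sigma_v}\odot x)$. Each $w_e$ is $1$-strongly log-concave.

Apply Lemma 3.4(c) to $c_e$, with $H=CR^4$. The factor in Step 4 supplies curvature $\eta^{3/2}/n$ in $t_e$, and costs at most $CR^4\sqrt\eta$ in $x_e$. Every coordinate belongs to at most $5^r$ of the vectors $x_e$. For large $R$, the total cost is at most
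$$5^rCR^4p^2\le\frac1{2R^2}.$$
The joint support is convex, so the joint density is $(\eta^{3/2}/n)$-strongly log-concave. Its moments up to degree $k$ equal those of $P$.

**Soundness.** Let $\mu$ be any log-concave distribution on the same space. Call an edge $e$ *matched* if $\mu$ and $P$ agree within $\Delta_0$ on all monomials of degree at most $7$ in $(x_e,t_e)$. We show that every matched edge has a satisfying pair of labels encoded by heavy vectors.

Let $q_e$ be the sum of the squares of the polynomials defining $Z_e$, and put
$$F(x)=1-R^3q_e(\Lambda_e^{-1}x).$$
This polynomial has degree four. For large $R$, it has two properties.

- On the support of $c_e$, we have $q_e(\Lambda_e^{-1}x)\le CR^{-4}$, and hence $F\ge1/2$.
- If $F(x)>0$, then $\|x-\Lambda_ez\|_\infty\le1$ for some $z\in Z_e$.

To see the second property, write $y=\Lambda_e^{-1}x$ and $z=\mathrm{sign}(y)$. The terms $(y_i^2-1)^2$ force $\|y-z\|_\infty\le R^{-3/2}$. Each defining polynomial then has absolute value at most $CR^{-3/2}$ at $z$. Only finitely many values occur on the cube, so for large $R$ this value is zero.

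The fourth moment of $\|x_e\|$ under $P$ is at most $C$, by Proposition 2.1(iii) applied to $f$. Hence $\mathbb E_P|F|\le CR^3$. Lemma 3.4(b) and (4.3) give
$$\begin{aligned}\mathbb E_P[u(t_e)F(x_e)]&=\mathbb E_g[u]\,\mathbb E_P[F]-\eta\,\mathbb E_g[uh]\,\mathbb E_P[c_eF]\\&\ge\frac{\eta p}6-CR^3\eta^{3/2}\ \ge\ \frac{p^5}8.\end{aligned}$$

The density of $t_e$ under $P$ is at most twice that of $\mathcal E$. By (3.2) and $\mathrm{Var}((Y-1)^2)=8$, the three moment bounds in Lemma 3.3 hold for $P$ with $b=144$. All these quantities involve moments of degree at most $7$ in a constant number of variables. For small enough $\Delta_0$, a matched edge therefore satisfies the following under $\mu$:

- $\mathbb E_\mu[u(t_e)F(x_e)]\ge p^5/10$.
- The hypotheses of Lemma 3.3 hold for $(x_e,t_e)$ with $b=150$.
- $\mathbb E_\mu\|x_e\|^2\le C$, and both endpoints have $\mathbb E_\mu\|X_v\|^2\le2a$.

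Write $F=F_+-F_-$ for the positive and negative parts. Proposition 2.1(iii) gives $\mathbb E_\mu\|x_e\|^{10}\le C$. We can thus approximate $F_-$, within $p^6$ in $L^2(\mu)$, by a step function
$$\sum_i a_i\mathbf 1_{Q_i},\qquad a_i\ge0,$$
on finitely many cubes. Indeed, the tenth moment controls the error outside a large cube, and uniform continuity controls it inside. This step function can be chosen independently of $\mu$ and, crucially, independently of $n$.

Now choose $n$ large enough. Lemma 3.3 and Cauchy–Schwarz give
$$\mathbb E_\mu[uF_-]\ge-450\,n^{-1/4}\sum_i a_i-\sqrt{150}\,p^6\ge-13p^6.$$
Since $0\le F_+\le1$, it follows that
$$\frac{p^5}{10}\le\mathbb E_\mu[uF]\le\sqrt{150\,\mu(F>0)}+13p^6.$$
For large $R$, this implies $\mu(F>0)\ge p^{10}/C$. There are at most $C$ points in $Z_e$. Some $z=(s,s',w)\in Z_e$ therefore satisfies
$$\mu\big(\|x_e-\Lambda_ez\|_\infty\le1\big)\ge p^{11}\ge\exp(-a^{2/3}R_e),$$
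where the last inequality uses (4.1). Thus $s$ and $s'$ are heavy for the marginals of $X_v$ and $X_{v'}$, respectively. By Lemma 3.5(a), their cosets encode a pair in $\Pi_e$.

At each endpoint of a matched edge, independently choose a uniformly random heavy vector and output the label of its coset. Use arbitrary labels wherever this rule is undefined. By Lemma 3.1, each matched edge is satisfied with probability at least $\ell(a)^{-2}$.

If $G$ has value at most $2^{-\kappa r}$, then (4.1) shows that fewer than half the edges are matched. A nonconstant monomial belongs to at most $5^r$ edges. Hence $\mu$ misses at least $|E|/(2\cdot5^r)$ moments by more than $\Delta_0$.

**Isotropy.** The blocks $X_v$ and $w_e$ are independent. By Lemma 3.4(a), the conditional mean of $t_e$ given all other blocks is constant. The covariance of $P$ is therefore block diagonal. Its blocks are nonsingular and come from a finite list independent of $G$.

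Center and whiten each block, and call the result $P_G$. Applying the same map to the distribution from the completeness argument makes it isotropic and $\beta$-strongly log-concave, for a constant $\beta>0$. For small enough $\Delta$, agreement within $2\Delta$ on the whitened variables of an edge implies agreement within $\Delta_0$ on its original variables. This proves (a) and (b).

**Efficiency.** Each moment of degree at most $k$ is determined by its exponents, together with the relations, colors and incidence pattern of at most $k$ edges and vertices. Only finitely many values occur, so approximations to any fixed accuracy can be built into the reduction.

For sampling, Step 4 amounts to using density $g(1-\eta h)$ with probability $c_e(x_e)$, and density $g$ otherwise. We thus need only finitely many explicit densities in constant dimension. They have exponential tails, and are piecewise Lipschitz on regions bounded by finitely many convex surfaces. A grid of polynomial size approximates each of them to total variation error $O(\epsilon/d)$. This proves (c). ∎

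## A Proof of Lemma 3.5

Identify a bit $b\in\mathbb F_2$ with the sign $(-1)^b$. Let $y\in\mathbb F_2^m$ denote the input. For each $\omega\in\Omega$, introduce $K+1$ share bits, and abbreviate their sum by $e_\omega$. Call the input bits and the share bits *base bits*. Consider the following equations over $\mathbb F_2$:
$$1+\sum_{\omega\in\Omega}e_\omega=0,\qquad e_\omega(y_i+\omega_i)=0\quad(\omega\in\Omega,\ i\in[m]).\tag{A.1}$$
In any solution some $e_\omega$ equals $1$, and then $y=\omega\in\Omega$.

Conversely, let $y$ have a $K$-wise uniform distribution on $\Omega$. Choose the shares uniformly subject to $e_\omega=\mathbf 1\{y=\omega\}$. Then (A.1) holds. Any $K$ shares are uniform even conditionally on $y$, so the base bits are $K$-wise uniform.

**Making the Equations Local.** Each equation in (A.1) says that a sum of monomials is zero, where each monomial has degree at most two in the base bits. For an equation with $M$ monomials, add the following variables and constraints.

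1. Introduce one *terminal bit* per monomial, constrained to equal that monomial.
2. Take an $M\times M$ grid graph, and place the terminal bits at the vertices of its first row.
3. Introduce one bit per grid edge. At each vertex, require the incident edge bits to sum to its terminal bit, or to zero if it has none.

The grid is connected, so these constraints are solvable exactly when the terminal bits sum to zero.

Every new constraint is a real equation of degree at most two in the signs. A parity constraint involves at most four signs, and can be written as $z_1z_2=z_3z_4$, with missing factors replaced by $1$. The constraint $b=b'b''$ becomes $2(1-z)=(1-z')(1-z'')$. These equations, together with all $z_i^2=1$, define $Z$. This proves (a).

**Hiding.** To define $\nu$, draw the base bits as above and compute the terminal bits. Then, independently in each grid, choose a uniformly random solution for the edge bits.

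Condition on the base bits, and consider the sum of the bits on a set $A$ of at most $k$ edges in one grid. The solutions form a coset of the cycle space. The sum is therefore uniform unless $A$ is the edge boundary of a vertex set $W$. In that case it equals the sum of the terminal bits in $W$, which also equals the sum of those outside $W$.

We claim that one of these two sides has at most $k$ terminals. Suppose that both have more. Since $|A|\le k$, some column lies entirely inside $W$, and another lies entirely outside $W$. Since $M>k$, some row contains no edge of $A$. That row connects the two columns without crossing $A$, a contradiction.

Hence, conditionally on the base bits, the expected product of the signs on $A$ is a fixed function of at most $2k$ base bits. A terminal bit depends on at most two base bits. For $|\alpha|\le k$, the conditional expectation of $z^\alpha$ is thus a fixed function of at most $2k^2=K$ base bits. Those bits are uniform for every admissible input distribution, which proves (b). ∎
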